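# One Classifier Suffices: Sharp Multi-Distribution Rates at Every Level of Bounded Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ data sources with bounded label noise and a common Bayes classifier in a class of VC dimension $d$. Hanashiro, Shetty and Jaillet determined how many samples are needed to compete with the noise bounds, or with the minimax error, when the noise is constant and each source receives its own classifier. They asked whether one classifier can be learned at the same rate, and how the rate depends on the noise.

We answer both questions up to logarithmic factors. We give a learner that returns a single deterministic classifier, and a matching lower bound that holds even for learners returning a randomized classifier per source. With noise bounds $\eta_1,\dots,\eta_k$, maximum $\eta$, and accuracy $\epsilon\le(1-2\eta)/8$, competing with the noise bounds takes
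$$\tilde\Theta\left(\frac{d}{\epsilon(1-2\eta)}+\sum_{i=1}^k\min\left\{\frac{d}{\epsilon(1-2\eta_i)},\frac{\eta_i+\epsilon}{\epsilon^2}\right\}\right)$$
samples. We also find the rate for the minimax benchmark and attain it without knowing the minimax error. At constant noise, the dimension term for learning one classifier drops from $d/\epsilon^2$ to $d/\epsilon$.

## 1 Introduction

A model trained on several populations often has to serve all of them without being told which one an input came from. Multi-distribution learning (MDL) describes this task. The learner samples adaptively from $k$ distributions and must be accurate on each. In *centralized* MDL it returns one classifier, and in the easier *personalized* version it returns one per distribution.

Hanashiro, Shetty and Jaillet [HSJ26] studied personalized MDL under bounded label noise. At constant noise they proved the rate
$$\tilde\Theta\left(\frac d\epsilon+k\min\left\{\frac d\epsilon,\frac1{\epsilon^2}\right\}\right)$$
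for two benchmarks, the known noise bounds and the minimax error. The dimension thus keeps its fast $1/\epsilon$ rate, while each source adds a testing cost. Their algorithm retires a source once some hypothesis is certified on it, so it does not yield a common classifier. For a common classifier, the available approaches cost $\tilde O((d+k)/\epsilon^2)$, by agnostic MDL, or $\tilde O(kd/\epsilon)$, by drawing a full training set from every source.

We show that centralization costs at most logarithmic factors, and we determine the rate at every noise level. This settles the first two open problems of [HSJ26] for both benchmarks.

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\lesssim,\gtrsim$ hide universal constants. A tilde hides logarithmic factors. We write $\mathrm{err}(f;P)=P(f(X)\ne Y)$, and $\widehat{\mathrm{err}}(f;S)$ for the fraction of a sample $S$ that $f$ misclassifies.

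### 1.1 Problem Setup

Let $\mathcal X$ be a standard Borel space, such as a countable set or $\mathbb R^n$. Let $\mathcal F$ be a class of VC dimension $d\ge1$ satisfying the usual measurability conventions. The sources $P_1,\dots,P_k$ on $\mathcal X\times\{0,1\}$ share an unknown $f^*\in\mathcal F$ with
$$P_i(Y\ne f^*(X)\mid X=x)\le\eta_i<1/2\qquad\text{for all }i,x.$$
The learner knows the bounds $\eta_i$ but not the Bayes errors $\eta_i^*=\mathrm{err}(f^*;P_i)$. Put $\eta=\max_i\eta_i$ and $\eta^*=\max_i\eta_i^*$.

Define the margin $w_i(x)=1-2P_i(Y\ne f^*(X)\mid X=x)$ and the excess error $\mathcal E_i(f)=\mathrm{err}(f;P_i)-\eta_i^*$. Conditioning on $X$ gives
$$\mathcal E_i(f)=\mathbb E_{P_i}\big[w_i(X)\,\mathbb I\{f(X)\ne f^*(X)\}\big]\ge0.\tag{1}$$
By (1) and the triangle inequality,
$$P_i(f\ne f^*)\le\min\left\{\frac{\mathcal E_i(f)}{1-2\eta_i},\ \mathcal E_i(f)+2\eta_i^*\right\}.\tag{2}$$

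A learner outputs $\hat f_1,\dots,\hat f_k$, which need not lie in $\mathcal F$. It is centralized if they are all equal. It has sample complexity $N$ if, with probability at least $1-\delta$, it meets all $k$ targets and draws at most $N$ examples. The first two targets below come from [HSJ26].

**RCN.** Problem (MDL-RCN) asks for $\mathrm{err}(\hat f_i;P_i)\le\eta_i+\epsilon$. It is named after random classification noise, but the actual noise may be anywhere below $\eta_i$.

**Minimax.** Problem (MDL-MM) asks for $\mathrm{err}(\hat f_i;P_i)\le\eta^*+\epsilon$. As in [HSJ26], we express its complexity through $\eta$ and $\eta^*$, so here we take every $\eta_i=\eta$.

**Thresholds.** In the more general problem (MDL-Thr), the learner receives $b_i\in[0,1]$ and $\epsilon_i\in(0,1]$, with the promise $\eta_i^*\le b_i$. It must achieve $\mathrm{err}(\hat f_i;P_i)\le b_i+\epsilon_i$. Here we write $\epsilon=\min_i\epsilon_i$.

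In (MDL-Thr), source $i$ has a learning cost per dimension and a testing cost,
$$\ell_i=\frac1{\epsilon_i(1-2\eta_i)},\qquad\tau_i=\frac{b_i+\epsilon_i}{\epsilon_i^2}.$$
Both are at least $1$, and $\tau_i\le2/\epsilon^2$. Throughout, $L=\log\frac{4k}{\epsilon\delta}$ and
$$R=d\max_i\min\{\ell_i,\tau_i\}+\sum_{i=1}^k\min\{d\ell_i,\tau_i\}.$$

### 1.2 Overview and Contributions

**Upper Bounds (Section 3).** We solve (MDL-Thr) with one deterministic classifier using $O(L^3R)$ samples. Randomness is used only during training. For (MDL-RCN), Theorem 3.4 gives
$$\tilde O\left(\frac{d}{\epsilon(1-2\eta)}+\sum_{i=1}^k\min\left\{\frac{d}{\epsilon(1-2\eta_i)},\frac{\eta_i+\epsilon}{\epsilon^2}\right\}\right).\tag{3}$$
For (MDL-MM), with $\eta^*$ unknown, Theorem 3.5 gives
$$\tilde O\left(d\min\left\{\frac{1}{\epsilon(1-2\eta)},\frac{\eta^*+\epsilon}{\epsilon^2}\right\}+k\min\left\{\frac{d}{\epsilon(1-2\eta)},\frac{\eta^*+\epsilon}{\epsilon^2}\right\}\right).\tag{4}$$

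For example, take constant noise, $k=1/\epsilon$ and $d=1/\epsilon^2$. Both earlier centralized approaches use about $\epsilon^{-4}$ samples, and ours uses about $\epsilon^{-3}$.

Up to logarithms, (3) and (4) never exceed the personalized bounds of [HSJ26], and they can be polynomially smaller. Take $k=d=\epsilon^{-1/2}$, with one source at noise $1/4$ and the rest noiseless. Their (MDL-RCN) bound is then $\epsilon^{-2}$, while (3) is $\epsilon^{-3/2}$.

**Structured Hypothesis Testing (Section 4).** At each noise level, we construct a family in which it is hard to decide whether the zero function is optimal. The alternatives are hyperplanes over a finite field. Their pairwise independence keeps the bound sharp as the noise tends to $0$ or to $1/2$.

**MDL Lower Bound (Section 5).** Suppose $b_i\le\eta_i$ and $\epsilon_i\le(1-2b_i)/8$. Theorem 5.1 shows that $\Omega(R)$ samples are necessary for all $d,k\ge1$, even with personalized, randomized outputs. Hence (3) and (4) are optimal up to logarithms. Some restriction on $\epsilon_i$ is needed, since a fair coin meets the target once $\epsilon_i\ge(1-2b_i)/2$.

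At noise exactly $1/4$, the setting of the lower bound in [HSJ26], we obtain the stronger bound
$$\Omega\left(\frac{d\log(1/\epsilon)}\epsilon+k\min\left\{\frac{d\log(1/\epsilon)}\epsilon,\frac1{\epsilon^2}\right\}\right).$$

## 2 Related Work

**Multi-Distribution Learning.** Blum, Haghtalab, Procaccia and Qiao [BHPQ17] established the realizable rate $\tilde\Theta((d+k)/\epsilon)$. The centralized algorithms of [CZZ18, NZ18] reweight the sources on which the current hypothesis fails and end with a majority vote.

For agnostic MDL, the rate $\tilde\Theta((d+k)/\epsilon^2)$ is due to [ZZC+24, Pen24], following the finite-class result of [HJZ22]. Zhang and Zhou [ZZ25] refined the upper bound to $\tilde O((d+k)(\eta^*+\epsilon)/\epsilon^2)$. These agnostic learners return randomized classifiers. We borrow weight doubling from [CZZ18, NZ18] and the reuse of growing per-source samples from [ZZC+24]. The latter paper controls sample growth by analyzing the trajectory of Hedge. A shared Bayes classifier lets us use a short charging argument instead.

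The closest work is [HSJ26]. We adopt its model, its division of the cost into learning and testing, and its way of hiding a testing problem in one of $k$ disjoint blocks. Earlier, Blum, Heinecke and Reyzin [BHR21] considered personalized and centralized learning under exact random classification noise with known rates. Their stated personalized bound has a testing term linear in $1/\epsilon$, which the lower bound of [HSJ26] rules out in general.

**Derandomization.** Larsen, Montasser and Zhivotovskiy [LMZ24] derandomize MDL predictors when all sources have the same conditional label law. They label heavy, clearly biased points from data and round the other points independently. Noarov and Roth [NR26], working on multicalibration, cut an ordered domain at sample points and use one random seed per cell. Section 3.3 combines these two ideas. Our analysis allows the sources to have different label laws and fits within the noise-dependent budget $R$.

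**PAC Learning.** Fast rates for one distribution with bounded noise are classical [BBL05, MN06]. Massart and Nédélec [MN06] also showed that rich classes force an extra logarithm, which our lower bound recovers for each source. Our testing bound uses the truncated second-moment method [IS03], in a form close to soft covering [Wyn75].

## 3 MDL Upper Bounds

The obstacle to centralization is the unknown slack $b_i-\eta_i^*$. A hypothesis may pass a test at level $b_i$ while having constant excess error, and a majority vote may double that excess. Averaging avoids this loss. However, an average needs many hypotheses, and we cannot afford to train and test each one afresh. Our learner has three components.

- **Statistical Learning.** Each source has a weight $u_i$ that never decreases and a training set of size proportional to $u_i$. All hypotheses are trained on these growing sets.
- **Testing.** A running counter, in the style of cumulative-sum tests [Pag54], tracks the mistakes of the whole sequence of hypotheses on source $i$. When it crosses a threshold, $u_i$ doubles.
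- **Rounding.** The average of the hypotheses is converted into one deterministic classifier.

We monitor only the sources in $\mathcal M=\{i:\tau_i\le d\ell_i\}$. The others receive a full training set at the start.

Let $J=\lceil\log_2(2k)\rceil$ and $D=C_0dL$, where $C_0$ is a large universal constant. Let $N_i$ be $2304\,D\min\{\ell_i,J\tau_i\}$, rounded up to a multiple of $2^J$ if $i\in\mathcal M$ and to an integer otherwise. For $i\in\mathcal M$, set
$$M_i=\left\lceil1024\,J\tau_i\log\frac{16kJ}\delta\right\rceil,\qquad T=\max_{j\in\mathcal M}M_j,\qquad\pi_i=\frac{M_i}T,\qquad H_i=\frac{\epsilon_iM_i}{16J}.$$
If $\mathcal M$ is empty, set $T=1$.

> **Algorithm 1 (Monitored ERM).**
>
> 1. Set $u_i=2^{-J}$ and $Z_i=0$ for $i\in\mathcal M$. Set $u_i=1$ for $i\notin\mathcal M$. All training sets $S_i$ start empty.
> 2. For $t=1,\dots,T$:
>    - Extend each $S_i$ to size $u_iN_i$ with fresh examples from $P_i$.
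>    - Choose $f_t\in\arg\min_{f\in\mathcal F}\sum_i(u_i/\epsilon_i)\,\widehat{\mathrm{err}}(f;S_i)$.
>    - For each $i$ with $u_i<1$:
>      - With probability $\pi_i$, draw a fresh test example from $P_i$. Let $\xi_{i,t}=1$ if one is drawn and $f_t$ misclassifies it, and $\xi_{i,t}=0$ otherwise.
>      - Add $\xi_{i,t}-\pi_i(b_i+\epsilon_i/8)$ to $Z_i$.
>      - If $Z_i\ge H_i$, raise an *alarm*: double $u_i$ and reset $Z_i$ to $0$.
>    - Abort if $\sum_{i\in\mathcal M}u_i>9J$, or if more than $2\sum_{i\in\mathcal M}M_i$ test examples have been drawn.
> 3. Return $f_1,\dots,f_T$.

The minimizer needs recomputing only after an alarm, so $1+kJ$ calls to a weighted empirical risk minimization (ERM) oracle suffice. The proofs for this section are in Appendix B.

### 3.1 Statistical Learning

The sample sizes depend on earlier hypotheses, and hence on the training data itself. We therefore need a fast-rate guarantee that holds at all times.

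**Lemma 3.1 (ERM on adaptively pooled samples).** *Fix $\lambda_i\in(0,1]$ and $\zeta_i\ge0$ such that*
$$2\lambda_iP_i(f\ne f^*)\le\mathcal E_i(f)+\zeta_i\qquad\text{for all }f\in\mathcal F,\ i\in[k].$$
*Let $\bar n\ge\max\{d,4\log(3k/\delta)\}$ be an integer. Suppose a procedure adaptively adds fresh examples from $P_i$ to $S_i$, keeping every $|S_i|\le\bar n$. With probability at least $1-\delta$, at all times, every minimizer $f\in\mathcal F$ of $\sum_i\lambda_i|S_i|\,\widehat{\mathrm{err}}(f;S_i)$ satisfies*
$$\sum_i\lambda_i|S_i|\big(\mathcal E_i(f)-\zeta_i\big)\lesssim d\log\frac{ek\bar n}d+\log\frac1\delta.$$

Write $u_{i,t}$ for the weight at the start of round $t$. With our parameters, the lemma yields
$$\sum_{i=1}^ku_{i,t}\frac{\mathcal E_i(f_t)}{\epsilon_i}\le\frac14\qquad\text{in every executed round.}\tag{5}$$
By (1), every term in this sum is nonnegative.

### 3.2 Testing

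**Lemma 3.2 (Average error).** *With probability at least $1-\delta/2$, Algorithm 1 does not abort, and*
$$\frac1T\sum_t\mathrm{err}(f_t;P_i)\le b_i+\frac{\epsilon_i}2\ \text{ for all }i,\qquad\frac1T\sum_t\mathcal E_i(f_t)\le\frac{\epsilon_i}4\ \text{ for }i\notin\mathcal M.\tag{6}$$

*Proof sketch.* An alarm on source $i$ certifies that $\sum_t\mathcal E_i(f_t)/\epsilon_i\gtrsim T/J$ since its previous alarm. We charge the weight increase to these terms of (5). The total increase is then $O(J)$.

Conversely, between alarms the cumulative error exceeds the level $b_i+\epsilon_i/4$ by at most $\epsilon_iT/(8J)$. After $J$ alarms we have $u_i=1$, and (5) alone controls the source. ∎

### 3.3 Rounding

Identify $\mathcal X$ with a Borel subset of $[0,1]$. Let $s_i=\tau_i$ for $i\in\mathcal M$ and $s_i=\ell_i$ otherwise, so that $s_i\le\min\{d\ell_i,\tau_i\}$. Put $\Gamma=C_1L$ for a large universal constant $C_1$.

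> **Algorithm 2 (Rounding).**
>
> 1. Draw $m_i=\lceil1024\,\Gamma^2s_i\rceil$ fresh examples from each $P_i$.
> 2. Partition $[0,1]$ into *cells*: the sampled points, and the intervals left after removing them, which we call *gaps*.
> 3. Call a point $x$ *settled* if some source has $n\ge1$ examples at $x$ whose two label counts differ by more than $\sqrt{2n\Gamma}$. Let $\hat f(x)$ be the majority label of the first such source.
> 4. On every other cell $c$, set $\hat f=f_{t(c)}$, where the indices $t(c)$ are independent and uniform on $[T]$.

Once the finitely many indices are drawn, $\hat f$ is a fixed measurable function.

**Lemma 3.3 (Rounding).** *Let $f_1,\dots,f_T$ be fixed classifiers satisfying (6). With probability at least $1-\delta/2$, Algorithm 2 returns $\hat f$ with $\mathrm{err}(\hat f;P_i)\le b_i+\epsilon_i$ for all $i$.*

The shared Bayes classifier is used again here. A label that one source reveals to be optimal is optimal for every source.

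### 3.4 (MDL-Thr) and (MDL-RCN) Upper Bounds

The full learner runs Algorithm 1 and then Algorithm 2. After an abort it returns an arbitrary classifier.

**Theorem 3.4 (Centralized upper bound).** *This learner solves (MDL-Thr) with one deterministic classifier. Even when the promise $\eta_i^*\le b_i$ fails, it never draws more than*
$$O\left(L^2\Big(d\max_i\min\{\ell_i,L\tau_i\}+\sum_i\min\{d\ell_i,\tau_i\}\Big)\right)=O(L^3R)$$
*examples. Taking $b_i=\eta_i$ and $\epsilon_i=\epsilon$ solves (MDL-RCN) at rate (3), with logarithmic factor $L^2$.*

### 3.5 (MDL-MM) Upper Bound

Put $\ell=1/(\epsilon(1-2\eta))$ and $\tau^*=(\eta^*+\epsilon)/\epsilon^2$. We maintain a lower bound $a$ on $\eta^*$ and a classifier $g$ whose worst error is at most $a+\Delta$. Each stage shrinks $\Delta$. If testing becomes more expensive than learning every source, we switch to learning every source.

> **Algorithm 3 (Minimax search).** Set $a=0$, $\Delta=1$, $\delta'=\epsilon\delta/8$, and let $g$ be arbitrary. While $\Delta>\epsilon$:
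>
> 1. Let $\sigma=(a+\Delta)/\Delta^2$. If $\sigma>d\ell$, draw $\lceil2D\ell\rceil$ fresh examples from each source and return the ERM on their union.
> 2. Run the learner of Theorem 3.4 with $b_i=a+\Delta/4$, $\epsilon_i=\Delta/4$ and failure probability $\delta'$. Call its output $g'$.
> 3. Evaluate $g'$ on $\lceil C_2L\sigma\rceil$ fresh examples from each source, where $C_2$ is a large universal constant.
> 4. If all empirical errors are at most $a+5\Delta/8$, accept and set $g\leftarrow g'$. Otherwise, reject and set $a\leftarrow a+\Delta/4$.
> 5. Set $\Delta\leftarrow3\Delta/4$.
>
> When the loop ends, return $g$.

**Theorem 3.5 ((MDL-MM) upper bound).** *Algorithm 3 solves (MDL-MM) with one deterministic classifier and has sample complexity*
$$O\Big(L^3\big(d\min\{\ell,\tau^*\}+k\min\{d\ell,\tau^*\}\big)\Big).$$

## 4 Structured Hypothesis Testing

This section concerns one source, so we drop the index $i$. Fix $0\le b\le\eta<1/2$ and $0<\epsilon\le(1-2b)/8$, with corresponding costs $\ell$ and $\tau$. With the convention $0/0=0$, define
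$$p=\max\{b/\eta,\ 2b+8\epsilon\}\in(0,1],\qquad\rho=b/p,\qquad\gamma=1-2\rho.$$
Since $p\gamma=p-2b\ge8\epsilon$, there is a power of two $q\ge2$ such that
$$\alpha:=p\gamma/q\in(2\epsilon,4\epsilon].$$

The domain is the *block* $\{\bot\}\cup(\mathbb F_q^d\times\mathbb F_q)$. The marginal puts mass $1-p$ on $\bot$ and spreads mass $p$ uniformly over the rest. Let $f_\varnothing\equiv0$. For $\theta\in\mathbb F_q^d$, let
$$f_\theta(\mathbf v,v_0)=\mathbb I\{\langle\theta,\mathbf v\rangle=v_0\},\qquad f_\theta(\bot)=0.$$
The laws $P_\varnothing$ and $P_\theta$ label points by $f_\varnothing$ and $f_\theta$, respectively. They flip the label with probability $\rho$ everywhere except at $\bot$, which is noiseless.

We compare these laws through a reference law $Q$ with the same marginal. Under $Q$, the label is $0$ at $\bot$ and is $\mathrm{Ber}(\bar\rho)$ at every other point, where $\bar\rho=\rho+\gamma/q\in(0,1/2]$. The quantity $I=\mathrm{KL}(P_\theta\|Q)$ is positive and does not depend on $\theta$. Set
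$$n^\circ=\frac{d\log q}{I}.$$

**Lemma 4.1 (Properties of a block).**

1. *Each of $P_\varnothing$ and the $P_\theta$ has noise at most $\eta$ and Bayes error exactly $b$.*
2. *No classifier, even a randomized one, has error at most $b+\epsilon$ under two of these laws.*
3. *We have $n^\circ\gtrsim d\min\{\ell,\tau\}$. If $b=\eta\ge1/4$, then $p=1$ and $n^\circ\gtrsim d\ell\log\frac{1-2\eta}\epsilon$.*

**Theorem 4.2 (Testing lower bound).** *Let $\theta$ be uniform on $\mathbb F_q^d$. If $n\le\min\{n^\circ,\tau\}/3200$, then*
$$\mathrm{TV}\big(P_\varnothing^n,\ \mathbb E_\theta P_\theta^n\big)\le1/2.$$

*Proof sketch.* The laws $P_\varnothing$ and $Q$ differ only in the frequency of positive labels, which takes order $\tau$ samples to detect. Under $Q$, the likelihood ratios of different hyperplanes are uncorrelated. Their average therefore stays near $1$ until a single ratio becomes polynomially large in $q^d$, which takes order $n^\circ$ samples. Full proofs are in Appendix C. ∎

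*Remark.* At $b=\eta=1/4$, this gives the lower bound $\Omega(\min\{d\log(1/\epsilon)/\epsilon,\,1/\epsilon^2\})$ for the testing problem (SHT) of [HSJ26]. It matches their algorithm, whose ERM step draws order $d\log(1/\epsilon)/\epsilon$ examples. Their displayed upper bound for (SHT) omits this logarithm.

## 5 MDL Lower Bound

We give each source its own block and allow the target to be nonzero on at most one block. The VC dimension remains $d$.

**Theorem 5.1 (MDL lower bound).** *Let $d,k\ge1$ and $\delta\le1/10$. Suppose $0\le b_i\le\eta_i<1/2$ and $0<\epsilon_i\le(1-2b_i)/8$ for all $i$. There is a class of VC dimension $d$ on a finite domain for which (MDL-Thr) requires $\Omega(R)$ samples. This holds for personalized learners with randomized outputs, even if they know the marginals and know that $\eta_i^*=b_i$.*

*If $b_i=\eta_i=\eta\ge1/4$ and $\epsilon_i=\epsilon$ for all $i$, the hard instances have exact random classification noise, and the bound improves to*
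$$\Omega\big(n_\eta+k\min\{n_\eta,\epsilon^{-2}\}\big),\qquad n_\eta=\frac{d}{\epsilon(1-2\eta)}\log\frac{1-2\eta}\epsilon.$$

The proof is in Appendix D. By Lemma 4.1(2), the learner's output already decides the testing problem. The reduction needs no additional samples, which is why it also applies when $d$ is small.

**Corollary 5.2 (Sharp rates).** *Let $\delta\le1/10$. In the worst case over classes of VC dimension $d$, the following hold for both centralized and personalized learning.*

- *If $\epsilon\le(1-2\eta)/8$, the expression in (3) is the sample complexity of (MDL-RCN) within a factor $O(L^2)$.*
- *If $0\le\eta^*\le\eta$ and $\epsilon\le(1-2\eta^*)/8$, the expression in (4) is the sample complexity of (MDL-MM) within a factor $O(L^3)$.*

*Proof.* The upper bounds are Theorems 3.4 and 3.5. For (MDL-RCN), apply Theorem 5.1 with $b_i=\eta_i$. Since
$$\frac1{1-2\eta_i}=1+\frac{2\eta_i}{1-2\eta_i}\le1+\frac{\eta_i}\epsilon,$$
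we have $\ell_i\le\tau_i$, so $R$ is the expression in (3). For (MDL-MM), set every $b_i$ equal to the prescribed value of $\eta^*$. All hard instances then have that minimax error. ∎

## 6 Discussion

Under bounded noise with a shared Bayes classifier, one deterministic classifier can be learned with essentially as few samples as $k$ separate ones. The learner pays for learning the hardest source. For each source, it also pays the smaller of the cost of testing and the cost of learning that source outright.

**Future Directions.**

1. **Logarithmic factors.** Our bounds differ by a factor of up to $L^2$ for (MDL-RCN) and $L^3$ for (MDL-MM). At noise $1/4$ and constant $\delta$, Theorem 5.1 matches separate ERM up to a constant when $\log k\lesssim d\log(1/\epsilon)\lesssim1/\epsilon$. We do not determine the logarithms in general.
2. **Other benchmarks.** We do not address the third problem of [HSJ26], in which each source must approach its own unknown Bayes error. We also leave open how much distinct noise bounds $\eta_i$ help in (MDL-MM).

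## References

- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- [BHPQ17] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
- [BHR21] A. Blum, S. Heinecke, L. Reyzin. Communication-aware collaborative learning. *AAAI*, 2021.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [CZZ18] J. Chen, Q. Zhang, Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.
- [HJZ22] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.
- [HSJ26] R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039, 2026.
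- [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [LMZ24] K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- [NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- [NZ18] H. Nguyen, L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.
- [Pag54] E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- [Pen24] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.
- [Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
- [ZZ25] C. Zhang, Y. Zhou. Towards fundamental limits for active multi-distribution learning. *COLT*, 2025.
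- [ZZC+24] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## Appendix A: Concentration Inequalities

Let $W_j$ be independent, with sum $W$ and $\mu=\mathbb EW$, and let $z>0$. The first three facts can be found in [BLM13].

- **Hoeffding.** If $W_j$ lies in an interval of length $a_j$, each of the bounds $\pm(W-\mu)\le\sqrt{z\sum_ja_j^2/2}$ holds with probability at least $1-e^{-z}$.
- **Bernstein.** If $W_j\in[0,a]$, each of the bounds $\pm(W-\mu)\le\sqrt{2a\mu z}+az$ holds with probability at least $1-e^{-z}$.
- **Chernoff.** If $W_j\in[0,1]$, then $\mathbb P(W<\mu/2)\le e^{-\mu/8}$ and $\mathbb P(W>2\mu)\le e^{-\mu/3}$.
- **Ville.** A nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.
- **Covering [Hau95].** For every law $P$ on $\mathcal X$ and $r\in(0,1]$, the class $\mathcal F$ contains an $r$-cover for the distance $P(f\ne g)$ of size at most $e(d+1)(2e/r)^d$.
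- **Relative deviations [BBL05, Theorem 5.1].** Let a class of sets have growth function $\Pi$, and let $n(B)$ count the points of an i.i.d. $n$-sample from $P$ that fall in $B$. Put $\kappa=\log\Pi(2n)+\log(4/\delta)$. With probability at least $1-\delta$, every set $B$ in the class satisfies $n(B)-nP(B)\le2\sqrt{n(B)\kappa}$. In particular, $n(B)\le2nP(B)+4\kappa$.

## Appendix B: Proofs of Section 3

### B.1 Proof of Lemma 3.1

Let $n=2k\bar n$ and let $\bar P$ be the average of the $k$ marginals. Fix a $(d/n)$-cover $\mathcal G\subset\mathcal F$ under $\bar P$, with $\log|\mathcal G|\lesssim d\log(en/d)$. For each $f$, choose $g_f\in\mathcal G$ with $\bar P(f\ne g_f)\le d/n$. At any time, write
$$A(f)=\sum_i\lambda_i|S_i|\big(\mathcal E_i(f)-\zeta_i\big),\qquad\hat A(f)=\sum_i\lambda_i|S_i|\big(\widehat{\mathrm{err}}(f;S_i)-\widehat{\mathrm{err}}(f^*;S_i)\big).$$

**Control on the cover.** For $g\in\mathcal G$ and $(X,Y)\sim P_i$, let $\psi=\mathbb I\{g(X)\ne Y\}-\mathbb I\{f^*(X)\ne Y\}$. Then $\mathbb E\psi=\mathcal E_i(g)$ and $\mathbb E\psi^2=P_i(g\ne f^*)$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
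$$\mathbb Ee^{-\lambda_i\psi}\le\exp\big(-\lambda_i\mathcal E_i(g)+\lambda_i^2P_i(g\ne f^*)\big)\le\exp\big(-\lambda_i(\mathcal E_i(g)-\zeta_i)/2\big).$$
Each source is chosen before its example is seen. Hence $\exp(A(g)/2-\hat A(g))$ is a supermartingale with respect to the procedure's history. By Ville's inequality and a union bound, with probability at least $1-\delta/3$,
$$A(g)\le2\hat A(g)+2\log(3|\mathcal G|/\delta)\qquad\text{for all }g\in\mathcal G\text{ and all times.}\tag{7}$$

**Passing to $\mathcal F$.** We may generate the training data as follows. Take an infinite i.i.d. sequence whose terms consist of a uniform source index and an example from that source. Serve requests for $S_i$ from the subsequence with index $i$. These subsequences are independent i.i.d. streams, as required.

By Chernoff's bound, every index appears at least $\bar n$ times among the first $n$ terms, except with probability $ke^{-\bar n/4}\le\delta/3$. On this event, all training examples lie among these $n$ terms.

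The features of the first $n$ terms are i.i.d. from $\bar P$. By Sauer's lemma, the sets $\{f\ne g\}$ with $f,g\in\mathcal F$ satisfy $\Pi(2n)\le(2en/d)^{2d}$. So, with probability at least $1-\delta/3$, every $f$ disagrees with $g_f$ on at most
$$K_0=2d+8d\log(2en/d)+4\log(12/\delta)$$
of these terms. On the last two events, $|\hat A(f)-\hat A(g_f)|\le K_0$ at all times. Also,
$$|A(f)-A(g_f)|\le k\bar n\,\bar P(f\ne g_f)\le d/2.$$

A minimizer has $\hat A(f)\le0$. Therefore (7) gives $A(f)\le d/2+2K_0+2\log(3|\mathcal G|/\delta)$, which is the claimed bound. ∎

### B.2 Proof of Lemma 3.2

**Step 1: the ERM inequality.** Put $\lambda_i=8D/(\epsilon_iN_i)$. Then $\lambda_i|S_i|=8Du_{i,t}/\epsilon_i$ in round $t$, so $f_t$ minimizes the objective of Lemma 3.1. We check that lemma's hypothesis using (2).

- If $\ell_i\le J\tau_i$, then $\lambda_i\le(1-2\eta_i)/288$, and $\zeta_i=0$ works. This case includes every $i\notin\mathcal M$.
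- Otherwise, $\lambda_i\le\epsilon_i/(288J(b_i+\epsilon_i))$. Then $2\lambda_i(\mathcal E_i(f)+2b_i)\le\mathcal E_i(f)+\zeta_i$ with $\zeta_i=\epsilon_i/(72J)$.

Apply the lemma with failure probability $\delta/4$ and $\bar n=\max_iN_i\ge2304D$. Since $\bar n/d\lesssim C_0LJ/\epsilon^2+k$, its right side is $O(d(L+\log C_0))$. This is at most $D$ when $C_0$ is large.

Every executed round starts with $\sum_{i\in\mathcal M}u_{i,t}\le9J$. Hence
$$\sum_iu_{i,t}\frac{\mathcal E_i(f_t)}{\epsilon_i}\le\frac18+\frac{9J}{72J}=\frac14,$$
which is (5).

**Step 2: concentration of the counters.** For $i\in\mathcal M$ and $j\in[J]$, call the set $\mathcal T$ of executed rounds with $u_{i,t}=2^{-j}$ an *epoch*. Put
$$\Xi=\sum_{t\in\mathcal T}\xi_{i,t},\qquad\mu=\pi_i\sum_{t\in\mathcal T}\mathrm{err}(f_t;P_i),\qquad\beta=\frac{\epsilon_i}{16(b_i+\epsilon_i)}\le\frac1{16},\qquad z=\log\frac{16kJ}\delta.$$

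Both $f_t$ and the event $t\in\mathcal T$ are determined before $\xi_{i,t}$ is drawn. A Bernoulli variable $\xi$ satisfies $\mathbb Ee^{\pm\beta\xi}\le\exp((\pm\beta+\beta^2)\mathbb E\xi)$. Successive conditioning therefore gives
$$\mathbb E\exp\big(\pm\beta(\Xi-\mu)-\beta^2\mu\big)\le1.$$
Our parameters satisfy $z/\beta=16z\epsilon_i\tau_i\le H_i/4$, and in particular $H_i\ge4$. By Markov's inequality, except with probability $2kJe^{-z}=\delta/8$, every epoch satisfies
$$|\Xi-\mu|\le\beta\mu+H_i/4.\tag{8}$$

We may flip the sampling coins for all $i\in\mathcal M$ and $t\in[T]$ in advance. By Chernoff's bound, the number of test examples exceeds $2\sum_{i\in\mathcal M}M_i$ with probability at most $\delta/8$.

From now on, assume (5), (8) and this bound on the number of tests. The total failure probability is at most $\delta/2$. Note that $H_i/\pi_i=\epsilon_iT/(16J)$. At the end of an epoch, before any reset, the counter equals $\Xi-\pi_i|\mathcal T|(b_i+\epsilon_i/8)$.

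**Step 3: the total weight stays small.** Suppose an epoch ends with an alarm. Using (8), $\mathrm{err}(f_t;P_i)\le b_i+\mathcal E_i(f_t)$ and $\beta b_i\le\epsilon_i/8$, we get
$$H_i\le(1+\beta)\mu+\frac{H_i}4-\pi_i|\mathcal T|\Big(b_i+\frac{\epsilon_i}8\Big)\le(1+\beta)\pi_i\sum_{t\in\mathcal T}\mathcal E_i(f_t)+\frac{H_i}4.$$
Thus $\sum_{t\in\mathcal T}\mathcal E_i(f_t)\ge H_i/(2\pi_i)=\epsilon_iT/(32J)$.

The alarm increases $u_i$ by its value during the epoch. This increase is therefore at most
$$\frac{32J}T\sum_{t\in\mathcal T}u_{i,t}\frac{\mathcal E_i(f_t)}{\epsilon_i}.$$
The epochs of one source are disjoint, and all terms are nonnegative. Summing over all alarms and applying (5) bounds the total increase by $8J$. The initial monitored weight is at most $k2^{-J}\le1/2$. So the monitored weight never exceeds $9J$, and the algorithm does not abort.

**Step 4: the average error.** In any epoch, completed or not, the final counter is at most $H_i+1\le5H_i/4$. By (8),
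$$(1-\beta)\mu\le\pi_i|\mathcal T|(b_i+\epsilon_i/8)+3H_i/2.$$
We have $(1-\beta)^{-1}\le1+2\beta\le9/8$ and $2\beta(b_i+\epsilon_i/8)\le\epsilon_i/8$. Therefore
$$\sum_{t\in\mathcal T}\mathrm{err}(f_t;P_i)\le|\mathcal T|\Big(b_i+\frac{\epsilon_i}4\Big)+\frac{\epsilon_iT}{8J}.$$

Source $i$ has at most $J$ epochs. In every other round $u_{i,t}=1$, so (5) gives $\mathcal E_i(f_t)\le\epsilon_i/4$. The average error is thus at most $b_i+3\epsilon_i/8$. For $i\notin\mathcal M$, we have $u_{i,t}=1$ in all rounds, which gives both parts of (6). ∎

### B.3 Proof of Lemma 3.3

Write $m=\sum_im_i$ and $P_i(x)=P_i(X=x)$, and set
$$r_i=\frac{16\Gamma}{m_i}\le\frac1{64\Gamma s_i}.$$
We first show that the following hold with probability at least $1-3me^{-\Gamma}$.

- (a) Every settled point receives the label $f^*(x)$.
- (b) Every unsettled point satisfies $P_i(x)w_i(x)^2\le r_i$ for all $i$.
- (c) Every gap has $P_i$-mass at most $r_i$ for all $i$.

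Condition on the sampled features. Suppose source $i$ has $n\ge1$ examples at $x$. Let $V$ be the number of them labeled $f^*(x)$ minus the number labeled otherwise. There are at most $m$ such pairs $(i,x)$. By Hoeffding's inequality, except with probability $me^{-\Gamma}$, all of them satisfy
$$V\ge nw_i(x)-\sqrt{2n\Gamma}.\tag{9}$$
In particular $V\ge-\sqrt{2n\Gamma}$, which proves (a).

For each $i$, at most $m_i$ points have $P_i(x)w_i(x)^2>r_i$, and each has expected count above $16\Gamma$. By Chernoff's bound, except with probability $me^{-\Gamma}$, each such point is seen $n\ge m_iP_i(x)/2$ times. Then $nw_i(x)^2>8\Gamma$, so (9) gives $V>\sqrt{2n\Gamma}$. The point is settled, which proves (b).

For (c), generate the features of source $i$ by applying its quantile function to uniform variables. There are at most $m_i$ grid intervals $(j\Gamma/m_i,(j+1)\Gamma/m_i)$ inside $(0,1)$. Each contains none of the uniform variables with probability at most $e^{-\Gamma}$. The preimage of a gap is an interval that contains none of them and whose length is the gap's mass. If all grid intervals are hit, this length is at most $2\Gamma/m_i\le r_i$.

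Now fix a sample satisfying (a)–(c), and fix a source $i$. For each unsettled cell $c$, including the gaps, put
$$W_c=\int_cw_i\,\mathbb I\{f_{t(c)}\ne f^*\}\,dP_i,\qquad a_c=\int_cw_i\,dP_i.$$
The variables $W_c\in[0,a_c]$ are independent. By (1) and (a), $\mathcal E_i(\hat f)=\sum_cW_c$. Their total mean is at most $\bar{\mathcal E}_i:=\frac1T\sum_t\mathcal E_i(f_t)$. By (6), it suffices to bound the upward deviation of the sum by $\epsilon_i/2$.

**Case $i\notin\mathcal M$.** By (b) and (c), every cell has $a_c\le r_i/(1-2\eta_i)\le\epsilon_i/(64\Gamma)$. Also $\bar{\mathcal E}_i\le\epsilon_i/4$. Bernstein's inequality bounds the deviation by $\epsilon_i/\sqrt{128}+\epsilon_i/64<\epsilon_i/2$, except with probability $e^{-\Gamma}$.

**Case $i\in\mathcal M$.** Here $r_i\Gamma\le\epsilon_i^2/(64(b_i+\epsilon_i))$. First consider the singleton cells with $w_i(x)<1/2$. Their noise exceeds $1/4$, so their total mass is at most $4b_i$. By (b), their ranges satisfy
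$$\sum_ca_c^2=\sum_xP_i(x)\cdot P_i(x)w_i(x)^2\le4b_ir_i.$$
Hoeffding's inequality bounds their total deviation by $\sqrt{2b_ir_i\Gamma}\le\sqrt2\,\epsilon_i/8$.

All remaining cells have $a_c\le2r_i$, and their total mean is at most $\bar{\mathcal E}_i\le b_i+\epsilon_i$. Bernstein's inequality bounds their total deviation by
$$\sqrt{4r_i(b_i+\epsilon_i)\Gamma}+2r_i\Gamma\le\epsilon_i/4+\epsilon_i/32.$$
The two bounds sum to less than $\epsilon_i/2$, and both hold except with probability $2e^{-\Gamma}$.

The overall failure probability is at most $(3m+2k)e^{-\Gamma}$. Since $m\lesssim k\Gamma^2/\epsilon^2$, this is at most $\delta/2$ for large $C_1$. ∎

### B.4 Proof of Theorem 3.4

Correctness follows from Lemmas 3.2 and 3.3, because Algorithm 2 uses fresh data.

The abort rule bounds the number of samples on every run. Since $2^J<4k$, the number of training examples is at most
$$9J\max_{i\in\mathcal M}N_i+\sum_{i\notin\mathcal M}N_i\lesssim JD\max_i\min\{\ell_i,J\tau_i\}+Jk+D\sum_{i\notin\mathcal M}\ell_i.$$
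Testing uses at most $3\sum_{i\in\mathcal M}M_i\lesssim L^2\sum_{i\in\mathcal M}\tau_i$ examples, and rounding uses $O(L^2\sum_is_i)$. The claim follows from $J\lesssim L$, $D\lesssim dL$ and $1\le s_i\le\min\{d\ell_i,\tau_i\}$. ∎

### B.5 Proof of Theorem 3.5

There are at most $1+\log_{4/3}(1/\epsilon)\le4/\epsilon$ stages. We always have $a+\Delta\le1$, and the logarithmic factor of each call is $O(L)$.

**A stage that returns in line 1.** Here $\ell<\sigma\le1/\epsilon^2$. Apply Lemma 3.1 with $\lambda_i=(1-2\eta)/2$, $\zeta_i=0$, $\bar n=\lceil2D\ell\rceil$ and failure probability $\delta'$. Its right side is at most $D$ for large $C_0$. Since $\lambda_i|S_i|\ge D/\epsilon$, the output $f$ satisfies $\sum_i\mathcal E_i(f)\le\epsilon$. It therefore meets every target.

**Any other stage.** Conditionally on the past, the following hold except with probability $2\delta'$.

- If $\eta^*\le a+\Delta/4$, the worst error of $g'$ is at most $a+\Delta/2$. This is Theorem 3.4.
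- The test accepts if the worst error of $g'$ is at most $a+\Delta/2$, and rejects if it exceeds $a+3\Delta/4$.

For the second statement, monotonicity of binomial tails reduces the claim to the two boundary error values. At either value, Bernstein's inequality bounds the deviation of the empirical error on $n$ examples by $\sqrt{2(a+\Delta)z/n}+z/n$, where $z=\log(k/\delta')$. This is below $\Delta/8$ when $n\ge C_2L\sigma$ and $C_2$ is large. A union bound covers the $k$ sources.

With probability at least $1-\delta$, all stages behave as described. On this event we maintain
$$a\le\eta^*,\qquad\max_i\mathrm{err}(g;P_i)\le a+\Delta.$$
Indeed, acceptance supplies a classifier with worst error at most $a+3\Delta/4$. Rejection implies $\eta^*>a+\Delta/4$, and the updates then leave $a+\Delta$ unchanged. When the loop ends, $g$ has worst error at most $\eta^*+\epsilon$.

**Sample size.** By Theorem 3.4, a stage that reaches line 2 costs
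$$O\left(L^3\Big(d\min\Big\{\frac1{\Delta(1-2\eta)},\sigma\Big\}+k\sigma\Big)\right).$$
Both $1/\Delta$ and $\sigma=a/\Delta^2+1/\Delta$ grow by a factor of at least $4/3$ per stage. The sum of these bounds is thus at most four times the last one. In that stage $\Delta>\epsilon$ and $\sigma\le\min\{d\ell,\tau^*\}$, which gives the stated bound.

Finally, line 1 returns only if $d\ell<\sigma\le\tau^*$. Its cost is then $O(Lkd\ell)=O(Lk\min\{d\ell,\tau^*\})$. ∎

## Appendix C: Proofs of Section 4

For uniform $X\in\mathbb F_q^d\times\mathbb F_q$ and $\theta\ne\theta'$,
$$\mathbb P(f_\theta(X)=1)=1/q,\qquad\mathbb P(f_\theta(X)=f_{\theta'}(X)=1)=1/q^2.\tag{10}$$
The second identity holds because $\langle\theta-\theta',\mathbf v\rangle$ is uniform on $\mathbb F_q$. Thus $f_\theta(X)$ and $f_{\theta'}(X)$ are independent.

### C.1 Proof of Lemma 4.1

**Part 1.** We have $\rho=\min\{\eta,\ b/(2b+8\epsilon)\}\le\eta$, and the Bayes error is $p\rho=b$.

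**Part 2.** Identify a randomized classifier with its probability of predicting $1$. Consider the pseudometric
$$\mathrm{dist}(f,g)=\gamma\,\mathbb E\big[|f(X)-g(X)|\,\mathbb I\{X\ne\bot\}\big].$$
Under each law, the excess error of $f$ is at least its distance to the target. By (10),
$$\mathrm{dist}(f_\theta,f_\varnothing)=\alpha,\qquad\mathrm{dist}(f_\theta,f_{\theta'})=2\alpha(1-1/q)\ge\alpha.$$
Since $\alpha>2\epsilon$, no classifier is within distance $\epsilon$ of two targets.

**Part 3.** Let $B\sim\mathrm{Ber}(1/q)$, and let $Y$ be $B$ flipped with probability $\rho$. Then $Y\sim\mathrm{Ber}(\bar\rho)$, and $I$ is $p$ times the mutual information of $B$ and $Y$.

If $\rho\ge1/4$, bounding KL divergence by $\chi^2$ divergence gives
$$I\le\frac{p\gamma^2\,\mathrm{Var}(B)}{\bar\rho(1-\bar\rho)}\le\frac{16}3\alpha\gamma\le24\,\epsilon\gamma.\tag{11}$$
If $\rho<1/4$, then $\gamma>1/2$. Bounding the mutual information by the entropy of $B$ gives
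$$I\le\frac pq\log(eq)=\frac\alpha\gamma\log(eq)\le16\,\epsilon\gamma\log(eq).$$
In both cases $I\le40\,\epsilon\gamma\log q$, since $q\ge2$.

The formula for $\rho$ gives $1/\gamma=\min\{1/(1-2\eta),\ 1+b/(4\epsilon)\}$. Hence
$$n^\circ\ge\frac d{40\,\epsilon\gamma}\ge\frac{d\min\{\ell,\tau\}}{160}.$$

If $b=\eta\ge1/4$, then $p=1$, $\rho=\eta$ and $q\ge\gamma/(4\epsilon)$. Since $\gamma/\epsilon\ge8$, we have $\log q\ge\frac13\log(\gamma/\epsilon)$. Now (11) gives the stronger bound. ∎

### C.2 Proof of Theorem 4.2

We show that both laws are within total variation distance $1/4$ of $Q^n$.

**The null.** Since $p\bar\rho=b+\alpha$ and $\bar\rho\le1/2$,
$$\mathrm{KL}(P_\varnothing\|Q)\le\frac{p(\gamma/q)^2}{\bar\rho(1-\bar\rho)}\le\frac{2\alpha^2}{b+\alpha}\le\frac{32}\tau.$$
Pinsker's inequality gives $\mathrm{TV}(P_\varnothing^n,Q^n)\le\sqrt{16n/\tau}\le1/4$.

**The mixture.** Put $K=q^d$, so that $nI\le(\log K)/3200$. If $\log K\le400$, convexity and Pinsker's inequality give
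$$\mathrm{TV}(\mathbb E_\theta P_\theta^n,Q^n)\le\sqrt{nI/2}\le1/4.$$

Suppose now that $\log K>400$, and let $\Lambda_\theta=dP_\theta^n/dQ^n$. Consider one observation from $Q$. Given $X\ne\bot$ and the label, $X$ is uniform. By (10) and the choice of $\bar\rho$, the one-observation likelihood ratios for $\theta\ne\theta'$ are then independent, each with mean $1$. At $\bot$ both equal $1$. Multiplying over the observations,
$$\mathbb E_{Q^n}[\Lambda_\theta\Lambda_{\theta'}]=1\qquad(\theta\ne\theta').\tag{12}$$

Define
$$\tilde\Lambda=\frac1K\sum_\theta\Lambda_\theta\,\mathbb I\{\Lambda_\theta\le\sqrt K\},\qquad\omega=\frac1K\sum_\theta P_\theta^n(\Lambda_\theta>\sqrt K).$$
Then $\mathbb E_{Q^n}\tilde\Lambda=1-\omega$. In the expansion of $K^2\,\mathbb E_{Q^n}\tilde\Lambda^2$, each diagonal term is at most $\sqrt K$. Each off-diagonal term is at most $1$, by (12). Thus $\mathbb E_{Q^n}\tilde\Lambda^2\le1+K^{-1/2}$.

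The likelihood ratio of the mixture is at least $\tilde\Lambda$, so
$$\mathrm{TV}(\mathbb E_\theta P_\theta^n,Q^n)\le\mathbb E_{Q^n}(1-\tilde\Lambda)_+\le\sqrt{\mathbb E_{Q^n}(1-\tilde\Lambda)^2}\le\sqrt{K^{-1/2}+2\omega}.$$

It remains to bound $\omega$. Under $P_\theta^n$, the variable $\log\Lambda_\theta$ has mean $nI$. Its negative part has mean at most $1$, because $y\log(1/y)\le1$ on $[0,1]$. Markov's inequality for its positive part gives
$$\omega\le\frac{2(nI+1)}{\log K}\le\frac1{1600}+\frac1{200}.$$
The total variation distance is therefore below $1/4$. ∎

## Appendix D: Proof of Theorem 5.1

**The class.** For each $i$, build the block of Section 4 with parameters $(b_i,\eta_i,\epsilon_i)$. Write $q_i$, $I_i$ and $n_i^\circ$ for its associated quantities. Let $\mathcal X$ be the disjoint union of the blocks. Let $\mathcal F$ consist of the zero function and every $f_\theta$ from every block, extended by zero to the other blocks.

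Within a block, the $d$ points $(\mathbf e_j,0)$ are shattered. Conversely, suppose $x_1,\dots,x_m$ are shattered and $m\ge2$. The all-ones pattern forces them into one block and excludes $\bot$. In that block, the sets
$$V_j=\{\theta:f_\theta(x_1)=\dots=f_\theta(x_j)=1\},\qquad j=0,\dots,m,$$
are nested nonempty affine subspaces. The pattern that vanishes only at $x_j$ is not identically zero, so it is realized by some $\theta\in V_{j-1}\setminus V_j$. The dimensions thus decrease strictly, and $m\le d$. Hence $\mathcal F$ has VC dimension $d$.

**The instances.** In the *null instance*, every source follows $P_\varnothing$ on its block. In instance $(i,\theta)$, source $i$ follows $P_\theta$ and the other sources are unchanged. Each instance has a shared Bayes classifier in $\mathcal F$. All instances have the same marginals, and $\eta_j^*=b_j$ for all $j$.

Take a learner with sample complexity $N$ on these instances. We may stop it before it draws more than $N$ examples, and it still succeeds with probability at least $0.9$.

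**The cost of each source.** Fix $i$, and let $n_i=\lfloor\min\{n_i^\circ,\tau_i\}/3200\rfloor$. Let $T_i$ be the number of draws from source $i$. Let $A_i$ be the event that $T_i\le n_i$ and $\hat f_i$ has error at most $b_i+\epsilon_i$ under the null law of block $i$.

This event is determined by the first $n_i$ examples of source $i$, the other sources' examples, and the learner's randomness. The last two are independent of the first and have the same law in the null instance as in every $(i,\theta)$.

By Lemma 4.1(2), $A_i$ implies failure in instance $(i,\theta)$, so it has probability at most $0.1$ there. By Theorem 4.2, it has probability at most $0.6$ in the null instance. The learner succeeds in the null instance with probability at least $0.9$. Hence $T_i\ge n_i+1$ there with probability at least $0.3$. Taking expectations in the null instance,
$$N\ge\sum_i\mathbb E\,T_i\ge0.3\sum_i(n_i+1)\gtrsim\sum_i\min\{n_i^\circ,\tau_i\}.\tag{13}$$

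**The cost of the hardest source.** Fix $i$, and draw $\theta$ uniformly from its $K=q_i^d\ge2$ values. By Lemma 4.1(2), a successful output identifies $\theta$. The binary entropy of $0.1$ is below $0.33$. So, by Fano's inequality, the mutual information between $\theta$ and the output is at least
$$0.9\log K-0.33\ge0.4\log K.$$

The output depends on $\theta$ only through the first $N$ examples of source $i$. Their mutual information with $\theta$ is at most $\mathbb E_\theta\mathrm{KL}(P_\theta^N\|Q^N)=NI_i$. Thus $N\ge0.4\,n_i^\circ$ for every $i$. Together with (13),
$$N\gtrsim\max_in_i^\circ+\sum_i\min\{n_i^\circ,\tau_i\}.$$

By Lemma 4.1(3), $n_i^\circ\gtrsim d\min\{\ell_i,\tau_i\}$. Since $d\ge1$, this also gives $\min\{n_i^\circ,\tau_i\}\gtrsim\min\{d\ell_i,\tau_i\}$. Therefore $N\gtrsim R$.

Finally, suppose $b_i=\eta_i=\eta\ge1/4$ and $\epsilon_i=\epsilon$. Every block then has $p=1$, so the noise rate equals $\eta$ on its whole support. Lemma 4.1(3) gives $n_i^\circ\gtrsim n_\eta$, and $\tau_i\ge1/(4\epsilon^2)$. This proves the second bound. ∎
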